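# A Logarithmic Barrier for the Rational Acceleration of the Generating Function of Bernoulli Polynomials on Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $q(\tau,w)$ be the generating function of the Bernoulli polynomials and let $A$ be a real symmetric matrix. With $N$ modes, the Lanczos representation of order $p$ approximates $q(\tau,A)\mathbf f$ in $L^2(0,1)$ with an error of order $N^{1/2-p}$, relative to $|A^p\mathbf f|$. Aceto and Gemignani accelerate it inside the interval by $\ell$ rational corrections, and suggest penalty factors as the way to a global estimate. We prove that, in the worst case over symmetric matrices of arbitrary size and norm, the best penalty factors give an error of exact order $((N+\ell)\log\ell)^{1/2-p}$. For $p=1$ and $\ell\to\infty$ this error is asymptotic to $(8(N+\ell)\log\ell)^{-1/2}$. The lower bound holds even if the factors are adapted to $A$ and $\mathbf f$. We also show that other fixed combinations of the same shifted systems double the order $p-1/2$ for symmetric matrices and triple it for negative definite ones, and that no such combination does better. All results concern exact arithmetic.

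## 1 Introduction

We study the approximation of
$$q(\tau,w)=\frac{we^{w\tau}}{e^w-1},\qquad 0\le\tau\le1,$$
the generating function of the Bernoulli polynomials $B_j(\tau)$, when $w$ is replaced by a real symmetric matrix $A$. The vector $q(\tau,A)\mathbf f$ solves the non-local boundary value problem
$$\mathbf u'=A\mathbf u,\qquad \int_0^1\mathbf u(\tau)\,d\tau=\mathbf f.$$
Since $A$ is usually a discretized differential operator, one wants error bounds that do not deteriorate as its size and norm grow.

Boito, Eidelman and Gemignani [3] based a method for this problem on the Fourier expansion of $q$. Aceto and Gemignani [1] identified it with the Lanczos representation [6, 7]
$$q=h_{p-1}+f_p,\qquad h_{p-1}=\sum_{j=0}^{p-1}B_j(\tau)\frac{w^j}{j!},\qquad p\ge1,$$
in which the Fourier series of $f_p$ is truncated. The modes $\pm k$ cost one linear system with matrix $A^2+4\pi^2k^2I$. We measure a residual $S(\tau,w)$ by
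$$\mathcal E(S;A,\mathbf f)=\frac1{|A^p\mathbf f|}\Big(\int_0^1|S(\tau,A)\mathbf f|^2\,d\tau\Big)^{1/2},\tag{1}$$
where $|\cdot|$ is the Euclidean norm and $A^p\mathbf f\neq0$. For a fixed real $w\ne0$, truncation after $N$ modes gives
$$\mathcal E\sim(2\pi)^{-p}\sqrt{2/(2p-1)}\;N^{1/2-p}\tag{2}$$
by [1, Theorem 1]. Parseval's identity gives the same formula for the worst case over symmetric matrices.

The main proposal of [1], which builds on [5], is to add $\ell$ rational corrections obtained by repeatedly multiplying the residual by $2-2\cos2\pi\tau$. This requires $M=N+2\ell$ systems. It is very effective for interior $\tau$, but it is singular at the endpoints. For a global estimate, [1, Section 4] suggests the multipliers $2-2\theta_j\cos2\pi\tau$ with penalty factors $0<\theta_j<1$. An estimate of the residual, the automatic selection of parameters and Fourier–Padé variants are left there as future work.

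We determine how far (2) can be improved, both by this scheme and by others that use the same systems.

- **The penalty factors gain exactly a logarithm.** For $N\ge0$ and $\ell\ge2$, the best worst-case error has order $((N+\ell)\log\ell)^{1/2-p}$, and for $p=1$ we find its asymptotic constant. For given $p,N,\ell$, a single pair $(A,\mathbf f)$ with $A$ negative definite gives the lower bound for all penalty factors at once.
- **The obstacle is the form of the denominator.** If positive and negative frequencies are corrected separately, explicit parameters replace $\log\ell$ by $\ell$.
- **The first $M$ systems have a limit of their own.** Among approximations with these poles and with coefficients independent of $A$ and $\mathbf f$, the best order is $2(p-\frac12)$ for symmetric matrices and $3(p-\frac12)$ for negative definite ones.

In terms of the number of systems, the worst-case errors are as follows.

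| Approximation | Order of $\mathcal E$ |
|---|---|
| Truncated Lanczos representation | $M^{-(p-1/2)}$ |
| Penalized scheme of [1], best $N,\ell,\theta_j$ | $(M\log M)^{-(p-1/2)}$ |
| One-sided corrections (optimal for symmetric $A$) | $M^{-2(p-1/2)}$ |
| Optimal for negative definite $A$ | $M^{-3(p-1/2)}$ |

The closest earlier work is that of Nersessian and Poghosyan [8, 9], who study the one-sided corrections and minimize their $L^2$ constants. Their function and their number of corrections are fixed while $N\to\infty$. Convergence along columns of the Fourier–Padé table is analyzed in [2]. Rational approximation of $e^{\tau A}$ with shared poles, for $\tau$ bounded away from zero, is treated in [4]. We know of no earlier sharp global estimate for the corrections that is uniform in $\ell$ and $A$. Our logarithm is related to the one in the Markov–Bernstein inequality of Nevai and Totik for the weight $e^{-|t|}$ [10], although we do not use that result.

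Section 2 expresses the residual as an integral. Section 3 proves the lower bound, and Section 4 constructs penalty factors that attain it. Section 5 treats the other approximations, and Section 6 contains closing remarks.

## 2 Rational Corrections of the Lanczos Representation

Put $x=2\pi\tau$ and $w=-2\pi z$. Functions of $x$ are extended with period $2\pi$. We write $\|g\|^2=\frac1{2\pi}\int_{-\pi}^\pi|g|^2dx$, and $\Pi_K$ denotes the projection on the modes $|k|\le K$. For real $z\neq0$ we have $q=zu_z$ and $f_p=z^pv_z$, where
$$u_z(x)=\frac{2\pi e^{-zx}}{1-e^{-2\pi z}}=\sum_{k\in\mathbb Z}\frac{e^{ikx}}{z+ik}\quad(0<x<2\pi),\qquad v_z(x)=\sum_{k\ne0}\frac{e^{ikx}}{(-ik)^{p-1}(z+ik)}.$$
Define the operator
$$\mathcal D\phi(z)=z^{1-p}\Big(\phi(z)-\sum_{j=0}^{p-2}\phi^{(j)}(0)\frac{z^j}{j!}\Big),$$
which is the identity for $p=1$. Comparing Fourier coefficients gives $v_z=\mathcal D(u_z-1/z)$. For real $z$ and $t\ge0$, Taylor's formula gives
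$$|\mathcal D e^{izt}|\le t^{p-1}.\tag{3}$$

One step of the penalized scheme multiplies a tail $\sum_{|k|>n}a_ke^{ikx}$ by $2-2\theta_j\cos x$. The modes $|k|\le n+1$ of the product go into the correction. The others form the new tail, with coefficients $-\theta_ja_{k-1}+2a_k-\theta_ja_{k+1}$. Starting from $n=N$, the residual after $\ell$ steps is therefore
$$S_Q=z^p\,\frac{V_z}{Q},\qquad V_z=(I-\Pi_K)(Qv_z),\qquad K=N+\ell,\tag{4}$$
with
$$Q(x)=\prod_{j=1}^\ell(2-2\theta_j\cos x).\tag{5}$$
Rescaling $Q$ does not change $S_Q$. We also allow $\theta_j=0$. This changes no infimum, because $\|V_z/Q\|$ is continuous in $\theta\in[0,1)^\ell$, uniformly for real $z$.

By the spectral theorem,
$$\mathcal E(S_Q;A,\mathbf f)^2=(2\pi)^{-2p}\int\|V_z/Q\|^2\,d\nu(z),\tag{6}$$
where $\nu$ is the spectral measure of $-A/2\pi$ for the unit vector $A^p\mathbf f/|A^p\mathbf f|$. Every finitely supported probability measure on $(0,\infty)$ arises in this way from a negative definite diagonal matrix.

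From now on $Q=\sum_{|j|\le\ell}Q_je^{ijx}$ may be any nonzero real even trigonometric polynomial of degree at most $\ell$. Since $v_{-z}(-x)=(-1)^pv_z(x)$, we have
$$|V_{-z}(x)|=|V_z(-x)|.\tag{7}$$
The $k$th Fourier coefficient of $Qu_z$ is $G(z+ik)$, where
$$G(\lambda)=\sum_{|j|\le\ell}\frac{Q_j}{\lambda-ij},\qquad G(\bar\lambda)=\overline{G(\lambda)}.$$
For $k\ge1$ we use $(z+ik)^{-1}=-i\int_0^\infty e^{izt-kt}dt$ and sum a geometric series. For $x\notin2\pi\mathbb Z$ this gives
$$\Phi(z):=\sum_{k>K}G(z+ik)e^{ikx}=-i\int_0^\infty Q(it)\,e^{izt}\,\frac{e^{-\kappa(t-ix)}}{2\sinh\frac{t-ix}2}\,dt,\qquad\kappa=K+\tfrac12.\tag{8}$$
For fixed $x$, the function $\Phi$ is bounded and analytic in $\operatorname{Im}z>-\frac12$. Finally, for real $z$,
$$H_z:=(I-\Pi_K)(Qu_z)=2\operatorname{Re}\Phi(z),\qquad V_z=\mathcal DH_z,\tag{9}$$
where the value at $z=0$ is taken by continuity.

## 3 Error Estimate from Below

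For large $z$, the function $u_z$ is a boundary layer of width $1/z$. We show that a denominator with a small average error must miss every layer for which $z$ is appreciably larger than $\frac2\pi K\log\ell$.

Let $\ell\ge2$, $0<\epsilon\le\frac12$ and $T\ge1$, and set
$$b=(1+\epsilon)(K+1),\qquad R=b\Big(2+\frac2\pi\log\ell\Big),\qquad Z=(1+\epsilon)R.$$
We assume $T\le\pi R$, which always holds for $T=1$. In this section $C$ denotes constants that depend only on $p,\epsilon,T$. Define
$$d\mu(y)=\frac{R\,dy}{\pi(R^2+y^2)},\qquad m(x)^2=\int_{\mathbb R}|V_y(x)|^2\,d\mu(y).$$

**Lemma 1.** *If $0<x\le T/R$ and $|\lambda|\ge Z$, then $|G(\lambda)|\le C\,m(x)R^{p-2}$.*

*Proof.* Fix $x$ and write $m=m(x)$. We estimate $G^{(p)}$ first away from the real axis, then on the circle $|\lambda|=R$, and then outside it.

Let $0<\delta=\operatorname{Im}\zeta\le R$. The kernel $(y-\zeta)^{-p-1}$ integrates to zero against $\overline{\Phi(y)}$ and against polynomials of degree at most $p-2$. Cauchy's formula and (9) therefore give
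$$\Phi^{(p)}(\zeta)=\frac{p!}{2\pi i}\int_{\mathbb R}\frac{y^{p-1}V_y(x)}{(y-\zeta)^{p+1}}\,dy,$$
and the same formula holds at $\zeta+i$. By (8),
$$e^{i(K+1)x}G(\zeta+i(K+1))=\Phi(\zeta)-e^{ix}\Phi(\zeta+i).$$
Since $x\le T/\delta$, the kernel of the $p$th derivative of this difference satisfies
$$\Big|\frac1{(y-\zeta)^{p+1}}-\frac{e^{ix}}{(y-\zeta-i)^{p+1}}\Big|\le\frac{T+p+1}{\delta\,|y-\zeta|^{p+1}}.$$
We also have $(R^2+y^2)^{1/2}\le2(R+|\zeta|)|y-\zeta|/\delta$. The Cauchy–Schwarz inequality then yields
$$\int_{\mathbb R}\frac{|y|^{p-1}|V_y(x)|}{|y-\zeta|^{p+1}}dy\le m\Big(\frac\pi R\int_{\mathbb R}\frac{(R^2+y^2)^p}{|y-\zeta|^{2p+2}}dy\Big)^{1/2}\le\frac{\pi m}{\delta}\Big(\frac{2(R+|\zeta|)}\delta\Big)^p.$$
Take $\zeta=\lambda-i(K+1)$ with $b\le\operatorname{Im}\lambda\le R$, so that $\delta\ge\frac\epsilon{1+\epsilon}\operatorname{Im}\lambda$. Using also conjugation, we obtain
$$|G^{(p)}(\lambda)|\le Cm\,\frac{(R+|\lambda|)^p}{|\operatorname{Im}\lambda|^{p+2}},\qquad b\le|\operatorname{Im}\lambda|\le R.\tag{10}$$

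In the strip $|\operatorname{Im}\lambda|\le b$ we cancel the poles with the Blaschke product
$$\beta(\lambda)=\prod_{|j|\le\ell}\frac{e^{\pi\lambda/(2b)}-e^{i\pi j/(2b)}}{e^{\pi\lambda/(2b)}+e^{-i\pi j/(2b)}},$$
which has modulus one on the boundary. The function $G^{(p)}\beta^{p+1}(\lambda+2iR)^{-p}$ is analytic in the strip and tends to zero at infinity. By (10) and the maximum principle, its modulus is at most $Cmb^{-p-2}$.

At points of the strip with $|\lambda|=R$ we have $|\operatorname{Re}\lambda|\ge R-b$, and hence $e^{\pi|\operatorname{Re}\lambda|/(2b)}\ge e^{\pi/2}\ell>4\ell$. At these points
$$|\beta(\lambda)|\ge\Big(\frac{4\ell-1}{4\ell+1}\Big)^{2\ell+1},$$
which is bounded below by a positive absolute constant. Together with (10), this proves that
$$|\operatorname{Im}\lambda|^{p+2}\,|G^{(p)}(\lambda)|\le CmR^p\qquad\text{on the whole circle }|\lambda|=R.$$

A classical device now removes the factor $|\operatorname{Im}\lambda|^{p+2}$. On the circle, $|1-R^2/\lambda^2|=2|\operatorname{Im}\lambda|/R$. The function
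$$\lambda^{p+1}(1-R^2/\lambda^2)^{p+2}G^{(p)}(\lambda)$$
is analytic for $|\lambda|\ge R$, including infinity, so it is bounded there by $CmR^{p-1}$. Thus $|G^{(p)}(\lambda)|\le CmR^{p-1}|\lambda|^{-p-1}$ for $|\lambda|\ge Z$. Integrating $p$ times along rays from infinity gives $|G(\lambda)|\le CmR^{p-1}/|\lambda|$. $\square$

To obtain a finite matrix, we discretize $\mu$ independently of $Q$. Normalize $Q$ by $\max_{|\lambda|=Z}|G(\lambda)|=1$. The normalized polynomials form a compact set, on which Lemma 1 bounds $m(x)$ away from zero for $0<x\le T/R$.

The function $V_y(x)$ extends to a bounded continuous function of $(Q,x,y)$ for normalized $Q$, $0\le x\le T/R$ and $y\in\mathbb R$. For $p=1$ this follows from the closed form of $u_y-1/y$, and for $p\ge2$ from the uniformly convergent series for $v_y$.

Let symmetric, finitely supported probability measures $\mu_n$ on $\mathbb R\setminus\{0\}$ converge weakly to $\mu$. Then $\int|V_y(x)|^2d\mu_n\to m(x)^2$ uniformly in $(Q,x)$, so for some $n$ this integral is always at least $m(x)^2/2$. Let $\mu_0$ be the image of that $\mu_n$ under $y\mapsto|y|$. By (7) and homogeneity, every $Q$ satisfies
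$$m(x)^2\le\int\big(|V_y(x)|^2+|V_y(-x)|^2\big)\,d\mu_0(y),$$
and consequently
$$\frac1{2\pi}\int_0^{T/R}\frac{m(x)^2}{Q(x)^2}\,dx\le\int\|V_y/Q\|^2\,d\mu_0(y).\tag{11}$$
This leads to the main result.

**Theorem 1.** *Let $p\ge1$, $N\ge0$ and $\ell\ge2$. There exist a negative definite diagonal matrix $A$ and a vector $\mathbf f$, depending only on $p,N,\ell$, such that*
$$\mathcal E(S_Q;A,\mathbf f)\ge c_p\big((N+\ell)\log\ell\big)^{1/2-p}$$
*for every nonzero real even trigonometric polynomial $Q$ of degree at most $\ell$. In particular, this holds for all penalty factors in (5). Here $c_p>0$ depends only on $p$. For $p=1$, it may be replaced by $8^{-1/2}-o(1)$ as $\ell\to\infty$, uniformly in $N$.*

*Proof.* Choose $A$ and $\mathbf f$ with spectral measure
$$\nu=\epsilon\mu_0+\frac{1-\epsilon}p\sum_{j=1}^p\delta_{jZ},$$
where $\delta_{jZ}$ is the unit mass at $jZ$. Put $\eta=(2\pi)^p\mathcal E(S_Q;A,\mathbf f)$.

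Let $0<x\le T/R$. For real $z\ge Z$, Lemma 1 gives
$$|\Pi_K(Qu_z)(x)|\le\sum_{|k|\le K}|G(z+ik)|\le\frac{C\,m(x)Z^{p-1}}{\log\ell}.$$
By (9), the expression $Qu_z-\Pi_K(Qu_z)-z^{p-1}V_z$ is a polynomial in $z$ of degree at most $p-2$, and it is zero if $p=1$. We eliminate it by taking the difference of order $p-1$ at $z=Z,2Z,\dots,pZ$. Since $u_z(x)=2\pi\sum_{n\ge0}e^{-z(x+2\pi n)}$,
$$\sum_{j=1}^p(-1)^{j-1}\binom{p-1}{j-1}u_{jZ}(x)\ge2\pi e^{-Zx}(1-e^{-Zx})^{p-1}.$$
Wherever $Q(x)\ne0$, it follows that
$$2\pi Z^{1-p}e^{-Zx}(1-e^{-Zx})^{p-1}\le\frac C{\log\ell}\,\frac{m(x)}{|Q(x)|}+p^{p-1}\sum_{j=1}^p\binom{p-1}{j-1}\frac{|V_{jZ}(x)|}{|Q(x)|}.$$
Take $L^2$ norms on $(0,T/R)$ and use (6) and (11). The result is
$$Z^{1/2-p}\Big(2\pi\int_0^Te^{-2t}(1-e^{-t})^{2p-2}dt\Big)^{1/2}\le\Big(\frac C{\log\ell}+(2p)^{p-1}\sqrt{\frac p{1-\epsilon}}\Big)\eta.$$
The choice $\epsilon=\frac12$, $T=1$ proves the first assertion.

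For $p=1$ and $\ell\to\infty$, the same inequality gives
$$\eta^2\ge(1-o(1))(1-\epsilon)(1-e^{-2T})\frac\pi Z,\qquad Z\sim(1+\epsilon)^2\,\frac2\pi K\log\ell,$$
uniformly in $N$. Since $\mathcal E=\eta/2\pi$, the second assertion follows by letting $\epsilon\to0$ and $T\to\infty$ sufficiently slowly. $\square$

**Remark 1.** The pair $(A,\mathbf f)$ is fixed before $Q$. The theorem therefore covers any procedure that selects the penalty factors from the data. It also covers linear Fourier–Padé approximants $\Pi_K(Qf_p)/Q$ whose real even denominator, of degree at most $\ell$, is common to all components of the solution.

## 4 Optimal Choice of the Penalty Factors

We attain the bound with a denominator that behaves like $\cosh(\Lambda\kappa x)$ near $x=0$, where $\Lambda$ is close to $\frac2\pi\log\ell$. In view of (5) and (8), we need a polynomial with real zeros that imitates $\cos\Lambda\xi$ and grows more slowly than $e^{|\xi|}$. We construct it by discretizing a logarithmic potential, a standard technique of weighted approximation [11].

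Fix $0<\epsilon<\frac14$ and set $\Lambda=(1-2\epsilon)^2\frac2\pi\log\ell$. In this section $\ell$ is large, and all constants depend only on $p$ and $\epsilon$.

**Lemma 2.** *There is a polynomial $P(\xi)=\prod_{j=1}^n(1-\xi^2/\xi_j^2)$, with $n\le\ell^{1-\epsilon}$ and $\xi_j\ge\pi/(2\Lambda)$, such that*
$$P(\xi)=\big(1+O(\ell^{-\epsilon/4})\big)\cos\Lambda\xi\qquad(\xi\in\mathbb C,\ |\xi|\le2\ell^{\epsilon/4}),\tag{12}$$
$$|P(\xi)|\le e^{(1-3\epsilon/2)\xi}\qquad(\xi\ge\ell^{\epsilon/4}).\tag{13}$$

*Proof.* Put $a_0=\ell^\epsilon$, $a_1=\ell^{1-\epsilon}$, $\gamma=2(1-2\epsilon)/\pi^2$ and
$$\mathcal N(s)=\gamma\int_{a_0}^{a_1}\min(s,a)\,\frac{da}a.$$
Then $0\le\mathcal N'\le\Lambda/\pi$, and $\mathcal N(s)=\Lambda s/\pi$ for $s\le a_0$. Define $\xi_j$ by $\mathcal N(\xi_j)=j-\frac12$ for all $j\ge1$ with $j-\frac12<\mathcal N(\infty)$. There are at most $a_1$ such points, and their counting function differs from $\mathcal N$ by at most $\frac12$.

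The positive zeros of $\cos\Lambda\xi$ are $\xi_j^0=(j-\frac12)\pi/\Lambda$. We have $\xi_j\ge\xi_j^0$, with equality when $\xi_j^0\le a_0$. The sum of $(\xi_j^0)^{-2}$ over the remaining indices is $O(\Lambda/a_0)$. Comparing $P$ with the product formula for the cosine gives (12).

For (13), put $\phi(s)=\log|1-\xi^2/s^2|$ and $L=\log(1+\Lambda^2\xi^2)$. The truncation $\phi_L=\max(-L,\min(\phi,L))$ has total variation $3L$ on $(0,\infty)$ and tends to zero at infinity. Since $\phi(\xi_j)\le L$, integration by parts gives
$$\log|P(\xi)|\le\sum_j\phi_L(\xi_j)\le\int\phi_L\,d\mathcal N+\frac{3L}2\le\int\phi\,d\mathcal N+\frac{3L}2+O(\Lambda\xi e^{-L}).$$
The last term accounts for the interval where $\phi<-L$, and it is $O(1)$. Now let
$$\psi(t)=\int_0^1\log\Big|1-\frac{t^2}{s^2}\Big|ds=(1+t)\log(1+t)+(1-t)\log|1-t|.$$
Then $\psi(0)=0$ and $\psi'(t)=\log\big|\frac{1+t}{1-t}\big|\ge0$ for $t>0$. Hence
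$$\int\phi\,d\mathcal N=\gamma\int_{a_0}^{a_1}\psi(\xi/a)\,da\le\gamma\xi\int_0^\infty\frac{\psi(t)}{t^2}dt=\gamma\xi\int_0^\infty\frac{\psi'(t)}t\,dt=\gamma\xi\,\frac{\pi^2}2=(1-2\epsilon)\xi.$$
Since $L=o(\xi)$ uniformly for $\xi\ge\ell^{\epsilon/4}$, this proves (13). $\square$

We choose the penalty factors
$$\theta_j=\frac{2\kappa^2}{2\kappa^2+\xi_j^2}\quad(j\le n),\qquad\theta_j=0\quad(n<j\le\ell).\tag{14}$$
After rescaling, $Q(x)=P(2i\kappa\sin\frac x2)$. Thus $Q$ increases on $[0,\pi]$, and (12) gives $Q(s/\kappa)=(1+o(1))\cosh\Lambda s$ for $|s|\le1$.

On the imaginary axis, $Q(it/\kappa)=P(\xi)$ with $\xi=2\kappa\sinh\frac t{2\kappa}$. We claim that
$$|Q(it/\kappa)-\cos\Lambda t|\le C\ell^{-\epsilon/4}e^{(1-\epsilon/2)t},\qquad t\ge0.\tag{15}$$
For $t\le\ell^{\epsilon/4}$ this follows from (12), because $\xi=t+O(t^3/\kappa^2)$ and $\kappa\ge\ell$. For larger $t$ it suffices to show that $|P(\xi)|\le e^{(1-\epsilon)t}$. If $t\le t_0\kappa$, with $t_0=t_0(\epsilon)>0$ small enough, this follows from (13). If $t\ge t_0\kappa$, each factor of $P$ has modulus at most $2\Lambda^2\kappa^2e^{t/\kappa}$, and so
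$$\log|P(\xi)|\le\kappa^{1-\epsilon}\big(t/\kappa+\log(2\Lambda^2\kappa^2)\big)\le t/2.$$
This proves (15).

Now put $x=s/\kappa$ and $z=\kappa\omega$, and let $\mathcal D$ act on $\omega$. By (8) and (9),
$$\kappa^{p-1}V_z(x)=2\operatorname{Im}\int_0^\infty Q(it/\kappa)\,(\mathcal De^{i\omega t})\,\frac{e^{-(t-is)}}{2\kappa\sinh\frac{t-is}{2\kappa}}\,dt.$$
For $|s|\le\pi\kappa$, the reciprocal of the last denominator is $O(1/|t-is|)$ and differs from $1/(t-is)$ by $O(1/\kappa)$. We apply (3) and (15) in two ranges.

For $1\le|s|\le\pi\kappa$ we get $\kappa^{p-1}V_z/Q=O(e^{-\Lambda}/|s|)$. For $0<|s|\le1$ we get
$$\kappa^{p-1}V_z(x)=\mathcal DX_\omega(s)+O\big(\ell^{-\epsilon/4}\log(2/|s|)\big),\qquad X_\omega=\tfrac12(\chi_{\omega+\Lambda}+\chi_{\omega-\Lambda}),$$
where
$$\chi_a(s)=2\operatorname{Im}\int_0^\infty e^{iat}\frac{e^{-(t-is)}}{t-is}\,dt=\int_{|y|>1}\frac{e^{iys}}{a+iy}\,dy.$$
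Consequently, uniformly in $N$ and in real $z$,
$$\sqrt{2\pi}\,\kappa^{p-1/2}\|V_z/Q\|\le(1+o(1))\Big(\int_{-1}^1\frac{|\mathcal DX_\omega(s)|^2}{\cosh^2\Lambda s}ds\Big)^{1/2}+O(\ell^{-\epsilon/4}+e^{-\Lambda}).\tag{16}$$
The last term is smaller than every power of $1/\Lambda$.

We have $\chi_{-a}(s)=-\chi_a(-s)$. For $a>0$, Fourier inversion gives
$$\frac{\chi_a(s)}{2\pi}=e^{-as}\mathbf 1_{s>0}-\frac1{2\pi}\int_{-1}^1\frac{e^{iys}}{a+iy}dy=e^{-as}\mathbf 1_{s>0}-\frac1\pi\arctan\frac1a+O(|s|),\tag{17}$$
uniformly in $a$. The case $a=0$ follows by continuity. These formulas give the counterpart of Theorem 1.

**Theorem 2.** *Let $p\ge1$, $N\ge0$ and $\ell\ge2$. There are penalty factors, independent of $A$ and $\mathbf f$, such that*
$$\mathcal E(S_Q;A,\mathbf f)\le C_p\big((N+\ell)\log\ell\big)^{1/2-p}$$
*for every real symmetric $A$ and every $\mathbf f$ with $A^p\mathbf f\ne0$. For $p=1$, the constant may be replaced by $8^{-1/2}+o(1)$ as $\ell\to\infty$, uniformly in $N$.*

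*Proof.* For bounded $\ell$, take all $\theta_j=0$ and use Parseval's identity. For large $\ell$, take (14).

Let $0<|s|\le1$. By (17), $X_\omega(s)$ is uniformly bounded for real $\omega$. The first equality in (17) also extends it to a uniformly bounded analytic function in the disk $|\omega|\le\Lambda/2$. Cauchy's estimates then give $|\mathcal DX_\omega(s)|\le C\Lambda^{1-p}$ for all real $\omega$. Indeed, one bounds the Taylor remainder for $|\omega|\le\Lambda/4$, and each term in the definition of $\mathcal D$ otherwise. Now (16) and (6) prove the first assertion.

For $p=1$ we may assume $\omega\ge0$, by (7). We claim that
$$\limsup_{\Lambda\to\infty}\ \sup_{\omega\ge0}\int_{-\Lambda}^\Lambda\Big|\frac{X_\omega(\sigma/\Lambda)}{2\pi\cosh\sigma}\Big|^2d\sigma\le\frac12.\tag{18}$$
It is enough to consider sequences along which $\omega/\Lambda\to r\in[0,\infty]$ and $\omega-\Lambda$ converges in $[-\infty,\infty]$. The quotient in (18) is dominated by $C/\cosh\sigma$. By (17), for $\sigma\ne0$ it tends to zero if $r=\infty$, and otherwise to
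$$Y_{r,g}(\sigma)=e^{-r\sigma}\Big(\mathbf 1_{\sigma>0}-\frac g{1+e^{-2\sigma}}\Big).$$
Here $g=0$ if $r>1$, $g=1$ if $r<1$, and $g\in[0,1]$ if $r=1$. For $r\ge1$ we have $\int_{\mathbb R} Y_{r,0}^2=1/(2r)\le\frac12$. For $r\le1$,
$$\int_{\mathbb R}Y_{r,1}^2=\int_0^\infty\frac{2\cosh2r\sigma}{(1+e^{2\sigma})^2}d\sigma\le\int_0^\infty e^{-2\sigma}d\sigma=\frac12.$$
Finally, $Y_{1,g}$ is a convex combination of $Y_{1,0}$ and $Y_{1,1}$. Dominated convergence proves (18).

From (6), (16) and (18),
$$\mathcal E^2\le\frac{1+o(1)}{4\pi\kappa\Lambda}=\frac{1+o(1)}{8(1-2\epsilon)^2\kappa\log\ell}.$$
It remains to let $\epsilon\to0$ sufficiently slowly. $\square$

**Remark 2.** With $M=N+2\ell$ systems, the best worst-case error of the penalized scheme has order $(M\log M)^{1/2-p}$. For $p=1$ it is asymptotic to $(8M\log M)^{-1/2}$, which is attained with $\ell\sim M/\log M$. Without corrections, (2) gives $(2\pi^2M)^{-1/2}$.

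## 5 Acceleration Beyond the Logarithmic Barrier

In this section all constants, including those implied by $\asymp$, depend only on $p$.

### 5.1 One-sided corrections

Write $v_z=2\operatorname{Re}F_z$, where $F_z$ contains the modes $k\ge1$. Following the form of the corrections in [8, 9], let
$$D(\zeta)=\prod_{j=1}^{2\ell}(1-\vartheta_j\zeta),\qquad0\le\vartheta_j<1,$$
and approximate $F_z$ by $\Pi_M(DF_z)/D$, with $\zeta=e^{ix}$ and $M=N+2\ell$. This uses the same $M$ systems as before. The residual is
$$\widetilde S=2z^p\operatorname{Re}\frac{(I-\Pi_M)(DF_z)}D.$$

For $k>M$, the $k$th coefficient of $DF_z$ is $-i\int_0^\infty(\mathcal De^{izt})D(e^t)e^{-kt}dt$. We apply (3), Parseval's identity, Minkowski's inequality and the bound $|D(e^{ix})|\ge D(1)$. After the substitution $y=e^{-t}$, this gives
$$\frac{\|\widetilde S\|}{|z|^p}\le2\int_0^1|J(y)|\,\frac{\log^{p-1}(1/y)}{\sqrt{1-y}}\,dy,\qquad J(y)=y^N\prod_{j=1}^{2\ell}\frac{y-\vartheta_j}{1-\vartheta_j}.\tag{19}$$

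We make $J$ a kernel of Jackson type. Let $n$ be the largest odd integer with $p(n-1)\le2\ell$, and let $\alpha=2pn/\max(N,2pn)$. As parameters $\vartheta_j$ take the numbers
$$1-\alpha\sin^2(k\pi/n),\qquad1\le k\le(n-1)/2,\tag{20}$$
each repeated $2p$ times, and set the remaining ones to zero.

**Theorem 3.** *Let $p\ge1$, $N\ge0$ and $\ell\ge1$. With the parameters (20),*
$$\mathcal E(\widetilde S;A,\mathbf f)\le C_p\big((N+\ell)\,\ell\big)^{1/2-p}$$
*for every real symmetric $A$ and every $\mathbf f$ with $A^p\mathbf f\neq0$.*

*Proof.* Put $s=(1-y)/\alpha$, and let $T_n$ be the Chebyshev polynomial. The product formula for $\sin n\varphi/(n\sin\varphi)$ gives
$$|J(y)|\le y^N\Big|\frac{T_n(\sqrt s)}{n\sqrt s}\Big|^{2p}.$$
For $s\le1$ this is at most $\min(1,(n^2s)^{-p})$. The case $s>1$ occurs only if $\alpha<1$, that is, $N\alpha=2pn$. Then $y^N\le e^{-2pns}$ and $T_n(\sqrt s)\le(2\sqrt s)^n\le e^{ns}$, so the same bound holds.

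The integral in (19) is therefore $O((n^2/\alpha)^{1/2-p})$. Since $n^2/\alpha\asymp(N+\ell)\ell$, the spectral theorem completes the proof. $\square$

### 5.2 Arbitrary combinations of the same systems

With $\ell\asymp M$, Theorem 3 doubles the order in (2). To see how much more is possible, consider all approximations
$$r(\tau,w)=\sum_ja_j(\tau)w^j+\sum_{0<|k|\le M}\frac{b_k(\tau)}{w-2\pi ik},\qquad a_j,b_k\in L^2(0,1),$$
with a polynomial part of any finite degree. Put
$$\mathcal O_M(\Sigma)=\inf_r\ \sup_{w\in\Sigma\setminus\{0\}}\frac{\|q(\cdot,w)-r(\cdot,w)\|}{|w|^p}.$$
This is the best worst-case value of (1) over symmetric matrices with spectrum in $\Sigma$.

We treat two cases together by writing $z=\xi^d$ with $\xi$ real. Here $d=1$ corresponds to $\Sigma=\mathbb R$, and $d=2$ to $\Sigma=(-\infty,0)$. The tools are those of classical approximation with preassigned poles [12]. Let $a$ run over the roots of $\xi^d=\pm ij$, $1\le j\le M$, that lie in the upper half-plane, and set
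$$B(\xi)=\prod_a\frac{\xi-a}{\xi-\bar a},\qquad\rho=\sum_a\operatorname{Im}a.$$
Then $\rho^d\ge M$ and $\rho^d\asymp M^{d+1}$.

For $k>M$ let $\xi_k=(ik)^{1/d}$ be the principal root, so that $\operatorname{Im}\xi_k\ge|\xi_k|/\sqrt2$ and $|a|\le|\xi_k|$. At $\xi_k$, each factor of $B$ differs from $1$ by at most $2\operatorname{Im}a/\operatorname{Im}\xi_k$. Its squared modulus is $1-4\operatorname{Im}\xi_k\operatorname{Im}a/|\xi_k-\bar a|^2$. It follows that
$$|B(\xi_k)-1|\le\frac{3\rho}{|\xi_k|},\qquad|B(\xi_k)|\le\exp\Big(-\frac\rho{3|\xi_k|}\Big).\tag{21}$$

**Theorem 4.** *For $p\ge1$ and $M\ge1$,*
$$\mathcal O_M(\mathbb R)\asymp M^{-2(p-1/2)},\qquad\mathcal O_M((-\infty,0))\asymp M^{-3(p-1/2)}.$$

*Proof.* For the lower bound, suppose that $\|q-r\|\le\eta|z|^p$ on $\Sigma$. Let $g_k(z)$ be the Fourier coefficient of index $-k$ of $(q-r)/z^p$, where $k>M$. It is rational and bounded on the spectral set, so it has no pole at $0$ or at $\infty$. Hence
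$$\Psi_k(\xi)=\frac{g_k(\xi^d)B(\xi)}{\xi+i\rho}$$
is $O(1/|\xi|)$ at infinity, and its only pole in the closed upper half-plane is $\xi_k$. The residue $s_k$ at this pole has modulus
$$|s_k|=\frac{k^{-p}|\xi_k|\,|B(\xi_k)|}{d\,|\xi_k+i\rho|}.$$
By (21), $|s_k|\ge ck^{-p}$ when $8\rho\le|\xi_k|\le16\rho$. The principal part $s_k/(\xi-\xi_k)$ is orthogonal in $L^2(\mathbb R)$ to the rest of $\Psi_k$, and $|B|=1$ on $\mathbb R$. Therefore
$$\frac\pi\rho\,\eta^2\ge\sum_{k>M}\int_{\mathbb R}|\Psi_k|^2d\xi\ge\sum_{k>M}\frac{\pi|s_k|^2}{\operatorname{Im}\xi_k}\ge\frac c\rho\sum_{(8\rho)^d\le k\le(16\rho)^d}k^{-2p}.$$
This gives $\eta^2\ge c\rho^{d(1-2p)}$.

For the upper bound, define $\Omega(\xi^d)=\frac12(B(\xi)+1/B(\xi))$. This is legitimate for $d=2$ because then $B(-\xi)=1/B(\xi)$. The rational function $\Omega(z)$ is finite at infinity and has only the simple poles $\pm ij$, $1\le j\le M$. On the spectral set it is real and $|\Omega|\le1$.

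If $k\ge(8\rho)^d$, then (21) gives $\operatorname{Re}B(\xi_k)\ge\frac12$, and hence $|\Omega(\pm ik)|\ge\frac12$. If $M<k\le(8\rho)^d$, it gives
$$|\Omega(\pm ik)|\ge\sinh\frac\rho{3|\xi_k|}\ge c\,(\rho^d/k)^p.$$
In the series for $v_z$, keep the terms with $|k|\le M$. For $|k|>M$, replace $1/(z+ik)$ by
$$\frac1{z+ik}\Big(1-\frac{\Omega(z)}{\Omega(-ik)}\Big).$$
This function is a combination of $1/(z+ij)$, $0<|j|\le M$. For fixed $M$ its coefficients are $O(1/|k|)$, so they are square summable in $k$. Multiplying the modified series by $z^p$ and adding $h_{p-1}$ therefore gives an admissible $r$. By Parseval's identity,
$$\frac{\|q-r\|^2}{|z|^{2p}}\le2\sum_{k>M}\frac1{k^{2p}|\Omega(ik)|^2}\le C\rho^{d(1-2p)}.$$
Since $\rho^d\asymp M^{d+1}$, both assertions follow. $\square$

## 6 Conclusions and Future Work

Uniformly over symmetric matrices, the penalized corrections of [1] improve the global estimate (2) by exactly a power of a logarithm, however their parameters are chosen. This is compatible with their rapid convergence at interior points, since the lower bound comes from thin layers at the endpoints. With the same linear systems, one-sided corrections double the order, which is optimal for symmetric matrices in the class of Section 5.2. For negative definite matrices the optimal order in that class is three times the original one.

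Three questions remain. We have found the asymptotic constant in Theorems 1 and 2 only for $p=1$. We have not estimated the size or the norm of the matrix in Theorem 1, so larger gains under a prescribed bound on $\|A\|$ are not excluded. Finally, the approximations of Section 5 may have large coefficients, and we have neither analyzed nor tested their behaviour in floating-point arithmetic.
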